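# Energy-Distance Testing under Rank-Based Missingness: One Control Variable Allows the Parametric Rate, Two Rule Out Uniform Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Aleksić and Milošević (2025) calibrate energy two-sample tests for incomplete data by resampling. Their theory assumes IID incomplete rows, but two mechanisms in their study delete values according to within-sample ranks. We examine how far valid testing extends to such mechanisms. For one fixed null distribution, their complete-case and weighted tests have type I error tending to one when the MAR 1 to 9 mechanism is applied to each sample separately.

We then find the minimax separation in energy distance when missingness is an unknown function of the ranks of $k$ fully observed continuous variables. We assume comparable sample sizes with total $N$, bounded second moments and a fixed positivity bound, but no smoothness. For $k=1$ the separation has order $1/N$, as with complete data. For $k\ge2$ it does not tend to zero. If each row's missingness depends only on its own ranks, it still does not tend to zero for $k\ge3$. For $k=2$, with the two samples allowed different mechanisms of this kind, it is at least of order $(\log N)^{-2}$.

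## 1 Introduction

Comparing two multivariate distributions is a routine statistical task, and the samples available for it are often incomplete. For complete data, a standard tool is the energy test of Baringhaus and Franz (2004) and Székely and Rizzo (2004), which is also a kernel test (Sejdinovic et al., 2013). For incomplete data, Zeng et al. (2024) obtain a valid kernel test by bounding the statistic over all completions. Aleksić and Milošević (2025) study a complete-case and a weighted energy statistic and propose resampling schemes for both. Their limit theorem for the weighted statistic allows any mechanism under which the incomplete rows of the two samples are IID with a common law.

Their simulations go beyond this assumption. The missing-at-random (MAR) mechanisms *MAR 1 to 9* and *MAR rank* (Rockel, 2022; see also Santos et al., 2019) use the position of a control variable within the sample. The same feature arises when an expensive measurement is taken more often in the upper half of a cohort. The incomplete rows are then dependent. Their Table 7 reports 9% null rejections for the weighted tests under MAR 1 to 9. We ask how large this error can be, and whether any test can be both valid and powerful under such mechanisms.

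The closest theory concerns missingness that depends on the *values* of covariates. Robins and Ritov (1997) show that, without smoothness, a mean cannot be estimated uniformly consistently when the response probability is unknown. Shah and Peters (2020) prove a related impossibility for conditional independence testing. The classical root-$n$ results for nearest-neighbour imputation and matching assume smoothness (Chen and Shao, 2000; Abadie and Imbens, 2006), while Sharpnack (2019) studies consistency under weaker conditions. We know of no earlier minimax result for missingness that depends on *ranks*.

Ranks behave differently from values, and the answer depends on the number $k$ of control variables. Under the moment and positivity conditions of Section 3.1, the smallest energy distance that can be detected uniformly is as follows.

| Controls | Mechanism uses the whole rank matrix | Each row uses its own ranks |
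|---|---|---|
| $k=1$ | order $1/N$ | order $1/N$ |
| $k=2$ | order $1$ | at least of order $(\log N)^{-2}$ |
| $k\ge3$ | order $1$ | order $1$ |

Section 2 recalls the statistics and two facts about energy distance. Section 3 states the counterexample and the bounds, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Revisiting the energy test with incomplete data

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$ be independent IID samples in $\mathbb R^d$, and put $N=n+m$. In all asymptotic statements, $n/N$ converges to a limit in $(0,1)$.

For a finite signed measure $\sigma$ with finite first moment, write
$$Q(\sigma)=-\iint\|x-y\|\,d\sigma(x)\,d\sigma(y).$$
The energy distance is $D(\mu,\nu)=Q(\mu-\nu)$. We use two standard facts (Sejdinovic et al., 2013; Székely and Rizzo, 2013).

First, there is a continuous map $\phi$ into a separable Hilbert space with $\langle\phi(x),\phi(y)\rangle=\|x\|+\|y\|-\|x-y\|$. Hence $\|\phi(x)\|^2=2\|x\|$ and
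$$Q(\sigma)=\Big\|\int\phi\,d\sigma\Big\|^2-2\sigma(\mathbb R^d)\int\|x\|\,d\sigma(x).\tag{1}$$

Second, if $\sigma(\mathbb R^d)=0$, then $Q(\sigma)=c_d\int|\hat\sigma(t)|^2\|t\|^{-d-1}dt$ with $c_d>0$. By Fourier inversion and the Cauchy–Schwarz inequality, every smooth compactly supported $f$ then satisfies
$$\Big(\int f\,d\sigma\Big)^2\le C_f\,Q(\sigma).\tag{2}$$

Let $S_i$ indicate that row $i$ is complete. The complete-case statistic $T^{CC}_{nm}$ is the energy distance between the empirical laws of the complete rows. The weighted statistic $T^W_{nm}$ is the energy statistic of all rows with a modified distance: the Euclidean distance on the coordinates observed in both rows, multiplied by the fraction of such coordinates.

Aleksić and Milošević (2025) reject when the statistic exceeds the $(1-\alpha)$-quantile of its resampled values. *Pooled resampling*, their Algorithm 2, splits the pooled rows at random into groups of sizes $n$ and $m$. *Stratified resampling*, their Algorithm 1, also preserves the number of complete rows in each group.

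## 3 Novel results

### 3.1 Rank-based missingness: the model

Write a row as $(U,V)\in\mathbb R^k\times\mathbb R^{d-k}$, where $1\le k<d$. The *controls* $U$ are always observed. Let $\mathcal P$ be the set of laws with $\mathbf E\|(U,V)\|^2\le1$ under which each control has a continuous distribution function.

Let $K_i$ be the vector of ranks of the controls of row $i$ within its own sample, and let $K$ be the matrix of these vectors. A mechanism is *rank-based* if it generates the response indicators of a sample from $K$ and independent randomness. The two samples are masked independently. We fix $q\in(0,1)$ and require that every set $A$ of rows satisfies
$$\mathbf P(S_i=0\text{ for all }i\in A\mid K)\le(1-q)^{|A|}.\tag{3}$$
This holds if, given $K$, the rows are complete independently with probabilities at least $q$. It also holds if the incomplete rows are simple random samples, of fraction at most $1-q$, from strata defined by $K$.

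A mechanism is *row-wise* if the rows respond independently given $K$, with probabilities that depend only on the row's normalized ranks $K_i/n$ (or $K_i/m$). Let $\mathcal R$ be the class of pairs of rank-based mechanisms satisfying (3), and let $\mathcal R_{\rm row}$ be the subclass of row-wise pairs.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a class $\mathcal C$ of pairs of mechanisms, the *minimax separation* $\varepsilon_{nm}(\mathcal C)$ is the infimum of those $\varepsilon$ for which some test, for all $\mu,\nu\in\mathcal P$ and all pairs in $\mathcal C$, rejects

- with probability at most $\alpha$ if $\mu=\nu$, and
- with probability at least $1-\beta$ if $D(\mu,\nu)\ge\varepsilon$.

The test knows $q$ and which variables are controls. Since $D\le4$ on $\mathcal P$, the separation is at most $4$. Positive constants $c,C$ may depend on $d,q,\alpha,\beta$ and the limit of $n/N$, and may change from line to line.

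### 3.2 Resampling procedures: a counterexample

Take $d=2$ and $k=1$, and fix distinct $p_1,p_2\in[0,1)$. Split a sample of size $n$ into the rows with $K_i\le n/2$ and the rest. Delete $V$ in independent simple random subsets of these halves, of nonrandom sizes $p_1n/2+O(1)$ and $p_2n/2+O(1)$. MAR 1 to 9, with a median split and fixed deletion counts, is the case $p_2=9p_1$.

**Theorem 1.** *Let $U$ and $W$ be independent and uniform on $[-1,1]$ and $[0,1]$, respectively. Let $\mu=\nu$ be the law of $(U,W-\log|U|)$. Apply the mechanism above, with the same $p_1,p_2$, to each sample separately. Then the tests based on $T^{CC}_{nm}$ and on $T^W_{nm}$, with either pooled or stratified resampling, reject with probability tending to one.*

The proof is in Appendix A. The law has a bounded density and moments of all orders, and the missingness rate may be any small positive number. The failure comes from the fluctuation of the two sample medians. It adds a term of the kind that Durbin (1973) found for estimated parameters, and resampling rows does not reproduce that term.

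### 3.3 Imputation: one control variable

With one control, the following test is valid for every law in $\mathcal P$ and every pair of mechanisms in $\mathcal R$.

**Algorithm 1. The energy test with nearest-rank donors**

1. Sort each sample by its control variable.
2. Replace each incomplete row by the complete row of the same sample that is nearest in rank, breaking ties downwards.
3. Let $\hat\mu$ and $\hat\nu$ be the resulting empirical laws. Use the point mass $\delta_0$ for a sample with no complete row.
4. Put $b_{nm}=20q^{-1}(n^{-1/2}+m^{-1/2})$, and reject if $D(\hat\mu,\hat\nu)>b_{nm}^2/\alpha$.

**Theorem 2.** *Let $k=1$. For all $n,m,d$, all $\mu,\nu\in\mathcal P$ and all pairs of mechanisms in $\mathcal R$,*
$$\mathbf E\,D(\hat\mu,\mu)\le\frac{400}{nq^2}.\tag{4}$$
*Algorithm 1 has level $\alpha$. Its power is at least $1-\beta$ whenever $D(\mu,\nu)\ge b_{nm}^2(\alpha^{-1/2}+\beta^{-1/2})^2$. Both $\varepsilon_{nm}(\mathcal R)$ and $\varepsilon_{nm}(\mathcal R_{\rm row})$ are of order $1/N$.*

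The proof is in Appendix B. Since no smoothness is assumed, a donor need not resemble the row it replaces. The errors cancel because the mechanism cannot see where the order statistics fall.

### 3.4 Lower bounds: several control variables

The next theorem applies to every test, and hence to every choice of weights, imputation method and resampling scheme.

**Theorem 3.** *Let $k\ge2$. For every $q\in(0,1)$ there is $c>0$ such that $\varepsilon_{nm}(\mathcal R)\ge c$ for all large $N$. This remains true if the same mechanism is applied to both samples. For $k\ge3$, it remains true if that common mechanism is also required to be row-wise.*

For $k=2$, the mechanism in the proof uses the whole rank matrix. A row's own ranks locate it only to within about $N^{-1/2}$ in each coordinate, which for two controls is the typical distance between neighbouring observations. Even in this borderline case, no polynomial rate is possible.

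**Theorem 4.** *Let $k=2$. For every $q\in(0,1)$ there is $c>0$ such that $\varepsilon_{nm}(\mathcal R_{\rm row})\ge c(\log N)^{-2}$ for all large $N$. This remains true if the second sample is known to be complete.*

Appendix C gives a construction common to both bounds, and Appendices D and E complete the proofs. The laws and mechanisms used there vary with $N$.

**Remark.** Lemma 2 and the first step of Appendix D, with sites placed on a line, also give a constant lower bound when missingness depends on the *value* of a single control. This is the testing version of the Robins–Ritov phenomenon. Theorem 2 therefore relies on the mechanism seeing only ranks.

## 4 Reflections and future work

Over the class $\mathcal R$, the complete-data rate of the energy test can be recovered exactly when there is one control variable. Even then, resampling rows can fail completely. The critical value in Algorithm 1 is conservative, and a sharper calibration would be needed in practice.

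We have no upper bound matching Theorem 4, so we do not know whether $\varepsilon_{nm}(\mathcal R_{\rm row})$ tends to zero for $k=2$. That theorem uses different mechanisms in the two samples, and the case of a common row-wise mechanism is open. Our lower bounds also do not cover designs in which each incomplete variable is governed by its own single control.

## Appendix A. Proof of Theorem 1

Put $q_s=1-p_s$ and $\bar q=(q_1+q_2)/2\in(0,1)$. The fraction of complete rows in each sample is $\bar q+O(1/N)$. Define
$$\Delta=\frac1n\sum_iS_i^X\delta_{X_i}-\frac1m\sum_jS_j^Y\delta_{Y_j},$$
which has total mass $O(1/N)$. Let $\Delta_U$ be its image under $(u,v)\mapsto(u,0)$. Let $\Delta'$ be the difference of the two empirical laws of $(U,0)$.

The weighted distance between two rows is $SS'\|x-x'\|+\frac12(1-SS')|u-u'|$. Therefore
$$T^W_{nm}=Q(\Delta)-\tfrac12Q(\Delta_U)+\tfrac12Q(\Delta'),\qquad \sqrt{T^{CC}_{nm}}=\bar q^{-1}\Big\|\int\phi\,d\Delta\Big\|+O_P(N^{-1}).\tag{5}$$

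**Step 1: the effect of the sample median.** Let $q_*(u)$ equal $q_1$ for $u\le0$ and $q_2$ otherwise. For a Hilbert-valued $g$ that is bounded on the support of $\mu$, write
$$\frac1n\sum_iS_i^Xg(X_i)=\mathbf E[q_*(U)g(X)]+B_n(g)+E_n(g),\tag{6}$$
where
$$B_n(g)=\frac{q_1-q_2}{n}\sum_i\big(1\{K_i\le n/2\}-1\{U_i\le0\}\big)g(X_i).$$

The remainder $E_n(g)$ has three parts: the centred IID average of $q_*(U_i)g(X_i)$, the simple random sampling errors in the two halves, and an $O(1/n)$ rounding error in the sampling fractions. Each has second moment at most $C\,\mathbf E\|g(X)\|^2/n$.

Let $F_n$ be the empirical distribution function of $U$. The sum in $B_n(g)$ involves $|\lfloor n/2\rfloor-nF_n(0)|=O_P(\sqrt n)$ rows, whose controls lie between $0$ and the sample median. Applying (6) to $g(u,v)=\phi(u,0)$ in both samples gives $\|\int\phi\,d\Delta_U\|=O_P(N^{-1/2})$. Since $Q(\Delta')\ge0$, (1) and (5) yield
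$$T^W_{nm}\ge\Big\|\int\phi\,d\Delta\Big\|^2-O_P(N^{-1}).\tag{7}$$

**Step 2: the normalized statistics diverge.** Fix a smooth compactly supported $f$ with values in $[0,1]$, equal to $1$ on $[-1,1]^2$ and to $0$ for $v\ge2$. For $A\ge1$, put $g_A(x)=1-f(x/A)$. Then $g_A(X)=1$ if $|U|\le e^{-2A}$, and $g_A(X)=0$ if $|U|\ge e^{1-A}$.

For fixed $A$, with probability tending to one,
$$B_n(g_A)=(q_1-q_2)\big(\lfloor n/2\rfloor/n-F_n(0)\big),$$
and likewise in the second sample. On this event, (6) gives
$$\sqrt N\int g_A\,d\Delta=Z_N+Z'_{N,A}.$$
Here $Z_N$ does not depend on $A$ and converges in law to a nondegenerate normal variable $Z$, while $\mathbf E(Z'_{N,A})^2\le Ce^{-A}$.

Apply (2) to the image of $\Delta-\Delta(\mathbb R^2)\delta_0$ under $x\mapsto x/A$. This rescaling divides $Q$ by $A$, so
$$\Big(\int g_A\,d\Delta\Big)^2\le\frac{C_f}{A}\Big\|\int\phi\,d\Delta\Big\|^2.$$
Consequently, for every $t>0$,
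$$\limsup_N\mathbf P\Big(N\Big\|\int\phi\,d\Delta\Big\|^2\le t\Big)\le\mathbf P\big(|Z|\le\sqrt{C_ft/A}+A^{-1}\big)+CA^2e^{-A}.$$
Let $A\to\infty$. By (5) and (7), both $NT^{CC}_{nm}$ and $NT^W_{nm}$ tend to infinity in probability.

**Step 3: the normalized critical values are tight.** Let $e_i$ be $1/n$ or $-1/m$ according to the group to which resampling assigns pooled row $i$. Its conditional mean is $0$ under pooled resampling. Under stratified resampling it is $O(N^{-2})$, because the two fractions of complete rows differ by $O(1/N)$. For vectors $\Phi_i$ attached to the rows, the variance formula for simple random sampling thus gives
$$\mathbf E^*\Big\|\sum_ie_i\Phi_i\Big\|^2\le CN^{-2}\sum_i\|\Phi_i\|^2,$$
where $\mathbf E^*$ is expectation given the data.

Take $\Phi$ to be each of $S$, $S\|x\|$, $S|u|$, $S\phi(x)$, $S\phi(u,0)$ and $\phi(u,0)$. All six sums are $O_P(N^{-1/2})$. By (1) and the first identity in (5), the resampled weighted statistic is $O_P(1/N)$. The resampled fractions of complete rows are $\bar q+O_P(N^{-1/2})$, so the resampled complete-case statistic is also $O_P(1/N)$.

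By Markov's inequality, the $(1-\alpha)$-quantile of any number of resampled values $T^*$ exceeds $t$ with probability at most $\mathbf P(T^*>t)/\alpha$. The critical values are therefore $O_P(1/N)$, and Step 2 finishes the proof. ∎

## Appendix B. Proof of Theorem 2

Let $X_{(1)},\dots,X_{(n)}$ be the rows sorted by their control. Write $\|\xi\|_r=(\mathbf E\|\xi\|^r)^{1/r}$.

The next lemma uses a forward–backward martingale decomposition, an idea due to Lyons and Zheng (1988). It is an order-statistics analogue of an estimate of Davie (2007), who bounds integrals of a derivative along Brownian motion without a bound on that derivative.

**Lemma 1.** *Let $g$ be measurable with values in a separable Hilbert space. Let $(a_1,\dots,a_{n-1})$ be independent of the sorted sample, with $\mathbf Ea_j^2\le\kappa^2$ for all $j$. Then*
$$\Big\|\sum_{j=1}^{n-1}a_j\big(g(X_{(j+1)})-g(X_{(j)})\big)\Big\|_2\le6\kappa\sqrt n\,\|g(X)\|_4.$$

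*Proof.* Let $F$ be the distribution function of $U$. Put $J_t=\#\{i:F(U_i)\le t\}$, $\bar g(t)=\mathbf E[g(X)\mid F(U)=t]$ and $a_0=a_n=0$.

Condition on $(a_j)$, and regard $(F(U_i),X_i)$ as a marked point process on $[0,1]$. Its intensity is $(n-J_t)/(1-t)$ in forward time and $J_t/t$ in reversed time. In both directions, the mark at time $t$ has the law of $X$ given $F(U)=t$. Hence
$$\sum_ja_jg(X_{(j+1)})=M^++\int_0^1a_{J_t}\bar g(t)\frac{n-J_t}{1-t}\,dt,$$
$$\sum_ja_jg(X_{(j)})=M^-+\int_0^1a_{J_t}\bar g(t)\frac{J_t}{t}\,dt,$$
where $M^+$ and $M^-$ are compensated sums with predictable integrands in the respective directions. The martingale isometry gives
$$\mathbf E\|M^+\|^2=\mathbf E\sum_ja_j^2\|g(X_{(j+1)})\|^2\le n\kappa^2\|g(X)\|_2^2,$$
and the same bound holds for $M^-$.

The difference of the two integrals is
$$\int_0^1a_{J_t}\bar g(t)\frac{nt-J_t}{t(1-t)}\,dt.$$
By independence, $\mathbf E[a_{J_t}^2(nt-J_t)^2]\le\kappa^2nt(1-t)$. The inequalities of Minkowski and Hölder bound the $L^2$ norm of this difference by
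$$\kappa\sqrt n\int_0^1\frac{\|\bar g(t)\|}{\sqrt{t(1-t)}}\,dt\le\kappa\sqrt n\,\|g(X)\|_4\,\mathrm B(\tfrac13,\tfrac13)^{3/4}.$$
The beta-function factor is less than $4$. Adding the three bounds proves the lemma. ∎

**The risk bound.** Let $\tau(i)$ be the rank of the donor for the row of rank $i$, with $\tau(i)=i$ for a complete row. Define
$$a_j=\#\{i:i\le j<\tau(i)\}-\#\{i:\tau(i)\le j<i\},$$
and set $a_j=0$ if no row is complete. When some row is complete, telescoping gives
$$n\int\phi\,d\hat\mu=\sum_i\phi(X_i)+\sum_ja_j\big(\phi(X_{(j+1)})-\phi(X_{(j)})\big).$$

The rank vector of an IID sample without ties is independent of the sorted sample. The $a_j$ are functions of the rank vector and independent randomness, so they too are independent of the sorted sample.

Let $t\ge1$ be an integer. If $a_j\ge t$, the rows of ranks $j-t+1,\dots,j$ are incomplete. If $a_j\le-t$, those of ranks $j+1,\dots,j+t$ are incomplete. By (3),
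$$\mathbf Ea_j^2\le2\sum_{t\ge1}(2t-1)(1-q)^t\le4/q^2.$$

We have $\|\phi(X)\|_4\le\sqrt2$. The probability that no row is complete is at most $(1-q)^n\le1/(nq)$, and on that event $\|\int\phi\,d(\hat\mu-\mu)\|\le\sqrt2$. Lemma 1 now gives
$$\Big\|\int\phi\,d(\hat\mu-\mu)\Big\|_2\le\sqrt{\frac2n}\Big(1+\frac{12}q+\frac1{\sqrt q}\Big)\le\frac{20}{q\sqrt n},$$
which is (4).

**Level, power and optimality.** By the triangle inequality, $\big\|\sqrt{D(\hat\mu,\hat\nu)}-\sqrt{D(\mu,\nu)}\big\|_2\le b_{nm}$. Markov's inequality gives the claims about level and power.

For the lower bound, take complete data with $U$ uniform on $[0,1/2]$. Let one further coordinate take the values $\pm1/2$ independently of $U$, and let any others be zero. Give that coordinate mean $0$ under $\nu$, and mean $0$ or $c/\sqrt N$ under $\mu$. The two experiments have Kullback–Leibler divergence $O(c^2)$, while (2) gives $D(\mu,\nu)\ge c'c^2/N$ in the second. For small $c$, Pinsker's inequality excludes a test with errors $\alpha$ and $\beta$. ∎

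## Appendix C. A construction for the lower bounds

We work with $U\in[0,1]^k$ and a single variable $V\in\{-1,1\}$. Adding zero coordinates and multiplying by $(k+1)^{-1/2}$ gives laws in $\mathcal P$ with the same ranks. By (2), the rescaled laws satisfy
$$D(\mu,\nu)\ge c(\mathbf E_\mu V-\mathbf E_\nu V)^2.\tag{8}$$
An observed row is $(U,Z)$, where $Z=SV\in\{-1,0,1\}$. Write $\mathbf U$ for all controls of both samples. Put $p=(1+q)/2$ and $\delta=(1-\alpha-\beta)/4$.

**Boxes.** There are $M$ *boxes*, with $cN\le M\le N/2$. Each consists of small cubes, called *sites*, indexed by a finite set $G$. All sites are disjoint. The parameter of a box comprises a probability vector $w$ on $G$, two functions $v^X,v^Y:G\to[-1,1]$, and a rule for its response probabilities.

A row falls in each box with probability $1/N$. It then picks a site $g\sim w$, and $U$ is uniform on that site. Given $U$, the mean of $V$ is $v^X(g)$ or $v^Y(g)$, according to the sample. With the remaining probability, $U$ follows a fixed *background* law that gives no mass to the sites, and $V$ is a fair sign.

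**The ideal experiment.** Given $\mathbf U$ and the parameters, all $S_i$ and $V_i$ are independent. The response probability of a row in a box is determined by $\mathbf U$ and the parameter of that box. Background rows respond with a default probability. The default is $p$ in the first sample. In the second sample either it is $p$, or it is $1$ and that whole sample is complete.

Let $\Pi_0$ and $\Pi_1$ be priors for the parameter of one box, under which $w$ has the same law. If a box contains $j$ rows, at sites $\mathbf g=(g_1,\dots,g_j)$, define
$$f_\eta(\mathbf U,\mathbf z)=\mathbf E_{\Pi_\eta}\prod_{i=1}^jw(g_i)\,\mathbf P(Z_i=z_i\mid\mathbf U,\text{parameter}),\qquad\eta=0,1.$$
The expectation is over the prior, with $\mathbf U$ held fixed. We assume the following, with constants independent of $N$.

* **(A)** Under $\Pi_0$, $v^X=v^Y$. Under $\Pi_1$, $\big|\mathbf E\sum_gw(g)(v^X(g)-v^Y(g))\big|\ge\gamma>0$.
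* **(B)** For each $j\ge1$ there is a positive function $\Gamma_j$ on $G^j$, symmetric in its arguments, such that $|f_1-f_0|\le\Gamma_j(\mathbf g)$ for all $\mathbf U,\mathbf z$, and $\|\Gamma_j\|_1:=\sum_{\mathbf g}\Gamma_j(\mathbf g)\le C^j/|G|$.

The configurations of sites that distinguish $\Pi_0$ from $\Pi_1$ are rare. We hide them among boxes in which they are common. This adapts the use of heavy elements in lower bounds for closeness testing (Valiant, 2011; Batu et al., 2013).

Define the *decoy prior* $\Pi_*$ as follows. Draw $j\ge1$ with probability $2^{-j}$, draw a vector from $\Gamma_j/\|\Gamma_j\|_1$, and let $w$ be the empirical law of its entries. Set $v^X=v^Y=0$ and use the default response probabilities.

**Lemma 2.** *Assume (A) and (B). Let $r=c_0\min\{1,|G|/\sqrt N\}$, where $c_0\le1/2$ is a sufficiently small positive constant. Draw the box parameters independently from $r\Pi_\eta+(1-r)\Pi_*$. Then the laws of the ideal data for $\eta=0$ and $\eta=1$ are within total variation distance $\delta$. For $\eta=0$ we have $\mu=\nu$. For $\eta=1$ we have $D(\mu,\nu)\ge cr^2$ with prior probability tending to one.*

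*Proof.* Suppose the distinct entries of $\mathbf g$ have multiplicities $j_1,j_2,\dots$. Then $\mathbf g$ has $j!/\prod_aj_a!$ rearrangements. The decoy prior draws each with probability $2^{-j}\Gamma_j(\mathbf g)/\|\Gamma_j\|_1$, and each gives $\prod_iw(g_i)=\prod_a(j_a/j)^{j_a}$. Moreover,
$$\frac{j!}{\prod_aj_a!}\prod_a(j_a/j)^{j_a}\ge\frac{j!}{j^j}\ge e^{-j}.$$
In a decoy box, every possible $\mathbf z$ has conditional probability at least $c^j$. The analogue $f_*$ of $f_\eta$ therefore satisfies
$$f_*(\mathbf U,\mathbf z)\ge c^j\,\Gamma_j(\mathbf g)/\|\Gamma_j\|_1.\tag{9}$$

Put $\bar f_\eta=rf_\eta+(1-r)f_*$ and $\bar f(\mathbf g)=\sum_{\mathbf z}\bar f_\eta(\mathbf U,\mathbf z)$. The latter is the probability of $\mathbf g$ given the allocation of rows to boxes, and it does not depend on $\eta$. In particular, $\mathbf U$ has the same law for both values of $\eta$.

The likelihood of $\mathbf U$ factorizes over boxes. Given $\mathbf U$, the vectors $\mathbf z$ of different boxes are therefore independent, with probabilities $\bar f_\eta/\bar f$. By (B) and (9), the conditional $\chi^2$-divergence for one box is
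$$\sum_{\mathbf z}\frac{(\bar f_1-\bar f_0)^2}{\bar f_0\,\bar f(\mathbf g)}\le r^2C^j\|\Gamma_j\|_1\frac{\Gamma_j(\mathbf g)}{\bar f(\mathbf g)}.$$
Averaging over $\mathbf g\sim\bar f$ gives at most $r^2C^j/|G|^2$, with a larger $C$.

The count $j$ is binomial with parameters $N$ and $1/N$, so $\mathbf EC^j\le e^C$. By the chain rule, the total Kullback–Leibler divergence is at most $CNr^2/|G|^2\le Cc_0^2$. Pinsker's inequality gives the first claim.

The second claim is immediate. For $\eta=1$, the quantity $N(\mathbf E_\mu V-\mathbf E_\nu V)$ is a sum of $M$ IID variables. Their mean has absolute value at least $r\gamma$, and their second moment is at most $4r$. Since $Mr\to\infty$, Chebyshev's inequality and (8) give the last claim. ∎

**From ideal to actual mechanisms.** Suppose that, for each value of the parameters, we can choose mechanisms in a class $\mathcal C$ whose rows respond independently given the ranks. Suppose also that, under either prior, their response probabilities equal the ideal ones outside an event of probability $\delta$. By coupling, the actual data laws are then within total variation distance $3\delta$.

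A level-$\alpha$ test thus has power at most $\alpha+3\delta+o(1)<1-\beta$ at some alternative with $D(\mu,\nu)\ge cr^2$. Hence, for large $N$,
$$\varepsilon_{nm}(\mathcal C)\ge c\min\{1,|G|^2/N\}.\tag{10}$$

**Locating a row from its ranks.** In each construction below, the background places total mass at least $1/4$ uniformly on the diagonal of $[0,1]^k$. The distribution function $F_s$ of control $s$ is the same in both populations and satisfies $F_s(u')-F_s(u)\ge(u'-u)/4$ for $0\le u\le u'\le1$.

The Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbf P(\sup|F_n-F|>t)\le2e^{-2nt^2}$ (Massart, 1990). So, with probability at least $1-\delta/2$, every normalized rank in either sample is within $C/\sqrt N$ of the corresponding $F_s(U_{is})$. Call this event $\mathcal E$.

Put $h=L/\sqrt N$ for a constant $L>8C$. Consider sets at mutual sup-norm distance at least $h$. Their images under $(F_1,\dots,F_k)$ have disjoint $C/\sqrt N$-neighbourhoods. On $\mathcal E$, a row's own normalized ranks therefore identify which of these sets contains it. This rule depends on the parameters, as the mechanisms are allowed to do.

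## Appendix D. Proof of Theorem 3

**Step 1: the priors.** These follow the construction of Robins and Ritov (1997). Let $w$ be uniform on $G$, and attach independent fair signs $\xi_g$ to the sites. In both samples the default is $p$, and the response probability at site $g$ is
$$\pi_g=p+(1-p)\xi_g\in\{q,1\}.$$
Let $v^Y=0$. Let $v^X=0$ under $\Pi_0$, and $v^X(g)=q\xi_g/\pi_g$ under $\Pi_1$. The latter takes the values $q$ and $-1$, so (A) holds with $\gamma=(1-q)/2$.

Since $\mathbf E[\pi_gv^X(g)]=0$, a single $Z$ has the same law under both priors. Thus $f_0=f_1$ when the sites in $\mathbf g$ are distinct. In all cases $|f_1-f_0|\le|G|^{-j}$. Condition (B) holds with
$$\Gamma_j(\mathbf g)=|G|^{-j}\big(1\{\mathbf g\text{ has a repeated entry}\}+|G|^{-1}\big).$$

We take $M=\lfloor N/2\rfloor$ and $|G|$ of order $\sqrt N$. By (10), it remains to place order $N^{3/2}$ sites so that the ranks identify the site of every row with probability at least $1-\delta$. The actual mechanism then uses $\pi_g$ for a row identified as lying at site $g$ of a non-decoy box, and $p$ for every other row. It always satisfies (3), and the same rule serves for both samples.

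Write $I=[0,0.2]$ and $J=[0.8,1]$.

**Step 2: $k\ge3$.** Let the background be uniform on the diagonal. Take as sites cubes of side $h$, separated by gaps $h$, in $I\times J\times[0,1]^{k-2}$. At least $cN^{3/2}$ such cubes fit. On $\mathcal E$, each row's own ranks identify its site or show that it belongs to the background. The mechanism is therefore row-wise.

**Step 3: $k=2$.** Cut each of $I$ and $J$ into $A=\lceil N^{3/4}\rceil$ equal intervals. The products of their middle thirds provide $A^2\ge N^{3/2}$ sites. The background has three parts.

- Half of it is uniform on the diagonal.
- A quarter consists of *first markers*. Their first control is uniform on $I$. Their second control is uniform on $[0.3,0.4]$ or on $[0.5,0.6]$, according to the parity of the interval containing the first.
- A quarter consists of *second markers*. Their second control is uniform on $J$, and their first control records the parity of its interval in the same way.

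The diagonal, $I\times J$ and the four marker rectangles are at mutual distance at least $0.05$. On $\mathcal E$ and for large $N$, the ranks identify which of these six sets contains each row.

Except with probability at most $4A\exp(-cN/A)=o(1)$, the left third of every interval contains a marker of the relevant kind from each sample. Given a row in $I\times J$, list the first markers of its sample that have smaller first rank, in order of that rank. If the row lies in the $a$th interval of $I$, this list has exactly $a-1$ changes of parity. The second markers identify its interval in $J$ in the same way. The rank matrix thus identifies every site, with probability at least $1-\delta$ for large $N$. ∎

## Appendix E. Proof of Theorem 4

The ranks of the rows in a square of side $h$ share an unknown shift of order $N^{1/2}$. Their differences are much more accurate, with errors of order $N^{1/4}$ up to a logarithm. We use periodic response probabilities, for which the common shift only changes a phase. The second sample is complete throughout.

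**Step 1: functions on the circle.** Let $\mathbb T=\mathbb R/\mathbb Z$, and define $(f\star g)(t')=\int_{\mathbb T}f(t)g(t+t')\,dt$. Fix a smooth even probability density $\psi$ supported in $[-1/50,1/50]$, and put $\Psi=\psi\star\psi$. Write $\psi_a=\psi(\cdot-a)$ and $\Psi_a=\Psi(\cdot-a)$.

Let $A_1=\{0\}$ and $A_2=\{0,1/2\}$. For $\ell\in\{1,2\}$ and signs $s_1,s_2$, define
$$\lambda=\frac{1+\psi}2,\qquad\pi_\ell=p+\frac{\epsilon\ell}2-\epsilon\sum_{a\in A_\ell}\psi_a,$$
$$\sigma=\epsilon\Big(s_1\psi_{1/6}+s_2\psi_{1/3}-(s_1+s_2)\frac{p+\epsilon\ell/2}{p-\epsilon\ell/2}\Big).$$
Fix $\epsilon>0$ so small that $q\le\pi_\ell\le1$ and $|\sigma|\le1/2\le\lambda$. Direct integration gives
$$\lambda\star\pi_\ell=p-\frac\epsilon2\sum_{a\in A_\ell}\Psi_a,\qquad\sigma\star\pi_\ell=-\epsilon^2\sum_{a\in A_\ell}\big(s_1\Psi_{a-1/6}+s_2\Psi_{a-1/3}\big),\tag{11}$$
and $\int\sigma=-\epsilon^2\ell(s_1+s_2)/(p-\epsilon\ell/2)$.

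Under both priors, let $\ell=1$ with probability $2/3$ and $\ell=2$ otherwise. Under $\Pi_0$, take $(s_1,s_2)=(1,-1)$. Then $\sigma$ equals $\sigma_0=\epsilon(\psi_{1/6}-\psi_{1/3})$, which has integral zero. Under $\Pi_1$, take $(s_1,s_2)=(1,1)$ if $\ell=1$ and $(-1,-1)$ if $\ell=2$. Then
$$\mathbf E_{\Pi_1}\int\sigma=\frac{4\epsilon^2}3\Big(\frac1{p-\epsilon}-\frac1{p-\epsilon/2}\Big)>0.\tag{12}$$

Let $\theta$ be uniform on $\mathbb T$ and independent of $\ell$. We claim that the random function
$$y\mapsto\big((\lambda\star\pi_\ell)(\theta+y),\ (\sigma\star\pi_\ell)(\theta+y)\big),\qquad|y|\le1/25,\tag{13}$$
has the same law under both priors.

The bumps in (11) have radius at most $1/25$ and are centred at distinct multiples of $1/6$. The window in (13) therefore meets at most one bump. Its law is determined by the expected numbers of bumps of three kinds: those in the first function, and those of each sign in the second. All three expectations equal $4/3$ under both priors. This proves the claim.

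**Step 2: boxes and mechanisms.** Let the background be uniform on the diagonal, and put $B=\lfloor0.1/h\rfloor$. Use the strips $[2ah,(2a+1)h)$, $0\le a<B$, for the first control, and their translates by $0.8$ for the second. Their $M=B^2$ products contain the boxes. Each strip has marginal probability
$$\zeta=(1-M/N)h+B/N\ge h/2,$$
whatever the parameters are.

Let $P$ be the largest prime not exceeding $N^{1/4}/\sqrt{\log N}$. Let $G=\{0,\dots,P-1\}^2$, identified with $\mathbb Z_P^2$. Site $g$ is a square of side $N^{-2}$ whose lower left corner is displaced by $hg/P$ from that of its product of strips.

In addition to $\ell,s_1,s_2$, the parameter of a non-decoy box contains independent variables $\varphi,\theta,\omega$. The first two are uniform on $\mathbb T$. The frequency $\omega\in\mathbb Z^2$ is the difference of two independent uniform points of $\{0,\dots,P-1\}^2$. Put $t(g)=\omega\cdot g/P+\varphi$ and
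$$w(g)=\frac{\lambda(t(g))}{P^2\Lambda},\qquad v^X(g)=\frac{\sigma(t(g))}{\lambda(t(g))},\qquad v^Y(g)=\frac{\sigma_0(t(g))}{\lambda(t(g))},$$
where $\Lambda=P^{-2}\sum_g\lambda(t(g))\ge1/2$.

The actual mechanism for the first sample identifies a row's box from its own ranks, as in Appendix C. In a non-decoy box it uses the response probability
$$\pi_\ell\big(\omega\cdot K_i/(n\zeta)+\varphi+\theta\big),$$
and elsewhere it uses $p$. This mechanism is row-wise and satisfies (3).

For a given box, let $y_0\in[0,1]^2$ consist of the first sample's two marginal empirical distribution functions, evaluated at the left ends of the box's strips. For a row of that sample at site $g_i$, define $\tilde e_i$ by
$$K_i/n=y_0+\zeta(g_i+\tilde e_i)/P.$$
Let $e_i$ be $\tilde e_i$ with each coordinate truncated to $[-1/50,1/50]$. Both $y_0$ and $e_i$ are functions of $\mathbf U$ alone. The ideal response probability in a non-decoy box is defined as
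$$\pi_\ell\big(t(g_i)+\theta'+\omega\cdot e_i/P\big),\qquad\theta'=\theta+\omega\cdot y_0/\zeta.$$
The actual and ideal probabilities agree if $\mathcal E$ occurs and nothing is truncated.

**Step 3: conditions (A) and (B).** We have $\omega=0$ with probability $P^{-2}$. Otherwise, for uniform $g$, the phase $t(g)$ is uniform on a shifted grid of $P$ points. Hence, for every fixed smooth $H$,
$$\mathbf E\Big|P^{-2}\sum_gH(t(g))-\int H\Big|=O(P^{-2}).$$
In particular, $\mathbf E|\Lambda-1|=O(P^{-2})$. Together with (12), this proves (A) for large $N$.

For (B), fix $\mathbf U$ and $\mathbf z$. Under the prior, $\theta'$ is uniform and independent of $(\ell,\omega,\varphi)$. For a row of the first sample, put
$$H_i(t,t')=\begin{cases}\frac12(\lambda(t)+z_i\sigma(t))\,\pi_\ell(t+t'),&z_i=\pm1,\\[2pt]\lambda(t)(1-\pi_\ell(t+t')),&z_i=0.\end{cases}$$
For a row of the second sample, put $H_i(t,t')=\frac12(\lambda(t)+z_i\sigma_0(t))$ and $e_i=0$. Since $|\Lambda^{-j}-1|\le C^j|\Lambda-1|$,
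$$P^{2j}f_\eta=\mathbf E_{\Pi_\eta}\prod_{i=1}^jH_i\big(t(g_i),\theta'+\omega\cdot e_i/P\big)+O(C^jP^{-2}).\tag{14}$$

Expand each $H_i$ in a Fourier series, with frequencies $(a_i,a_i')\in\mathbb Z^2$. The terms with $\mathbf a=0$ sum to
$$\mathbf E_{\Pi_\eta}\prod_i\int H_i(t,\theta'+\omega\cdot e_i/P)\,dt.$$
The factors from the second sample equal $1/2$. Because $|\omega\cdot e_i/P|\le1/25$, the other factors are, given $\omega$, fixed functions of the window (13) at $\theta'$. By Step 1, these terms cancel in $f_1-f_0$.

In the remaining terms, averaging over $\varphi$ forces $\sum_ia_i=0$. Averaging over $\omega$ produces the factor $\Phi(\sum_ia_ig_i+\sum_ia_i'e_i)$, where $\Phi$ is a product of two Fejér kernels normalized by $\Phi(0)=1$. It is $P$-periodic in each coordinate, and
$$0\le\Phi(y)\le\prod_{s=1}^2\min\{1,\operatorname{dist}(y_s,P\mathbb Z)^{-2}\}.$$
Thus $\Phi_R(g)=\sup_{\|y\|_\infty\le R}\Phi(g+y)$ satisfies $\sum_{g\in G}\Phi_R(g)\le C(1+R)^2$.

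Only finitely many functions occur as $H_i$. They are smooth and do not depend on $N$. Let $H^*(a,a')$ be the largest modulus of their Fourier coefficients at $(a,a')$. By (14), $|f_1-f_0|$ is at most
$$\Gamma_j(\mathbf g)=P^{-2j}\Bigg[\frac{C^j}{P^2}+2\sum_{\substack{\mathbf a\ne0\\ \sum_ia_i=0}}\ \sum_{\mathbf a'}\ \Phi_{\|\mathbf a'\|_1}\Big(\sum_ia_ig_i\Big)\prod_iH^*(a_i,a_i')\Bigg].$$
This function is positive and symmetric. It is also invariant under a common translation of all $g_i$ in $\mathbb Z_P^2$.

If some $a_i$ is not divisible by $P$, then $\sum_ia_ig_i$ is uniform on $G$ for uniform $\mathbf g$. Otherwise $\|\mathbf a\|_1\ge P$, and we use $\Phi_R\le1$. In either case, the average over $\mathbf g$ of the $\Phi$-factor is at most
$$CP^{-2}(1+\|\mathbf a\|_1+\|\mathbf a'\|_1)^2\le CP^{-2}\prod_i(1+|a_i|+|a_i'|)^2.$$
By smoothness, $\sum_{a,a'}(1+|a|+|a'|)^2H^*(a,a')<\infty$. Hence $\|\Gamma_j\|_1\le C^j/P^2$, which is (B).

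**Step 4: truncation is unlikely.** The prior mean of $w$ is uniform on $G$. For $\Pi_0$ and $\Pi_1$, this holds because translating $g$ amounts to translating $\varphi$. For $\Pi_*$, it follows from the translation invariance of $\Gamma_j$.

Fix a strip and $a\in\{0,\dots,P-1\}$. Consider the two intervals running from the left end of the strip to the left and right edges of the sites with coordinate $a$. Their marginal probabilities have prior means
$$a\zeta/P\qquad\text{and}\qquad a\zeta/P+B/(NP)+O(N^{-2}).$$

Each probability is a constant plus $1/N$ times a sum of $B$ independent variables in $[0,1]$. By Hoeffding's inequality, it is within $\sqrt{B\log N}/N\le\sqrt{\zeta\log N/N}$ of its mean, except with probability $2N^{-2}$. Given the parameters, Bernstein's inequality puts its empirical counterpart within a further $C\sqrt{\zeta\log N/N}$, except with probability $2N^{-2}$. Here $C$ does not depend on $L$. There are $4BP=o(N)$ such intervals, so all these bounds hold together with probability tending to one.

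Each coordinate of $K_i/n-y_0$ lies between the empirical probabilities of the corresponding two intervals. Consequently, for all rows,
$$\|\tilde e_i\|_\infty\le\frac B{N\zeta}+CP\sqrt{\frac{\log N}{N\zeta}}+o(1)\le\frac{0.2}{L^2}+\frac{C}{\sqrt L}+o(1).$$
For a sufficiently large constant $L$, this is eventually below $1/50$.

The actual and ideal mechanisms therefore agree with probability at least $1-\delta$ for large $N$. By Bertrand's postulate, $|G|=P^2$ has order $\sqrt N/\log N$. Now (10) gives $\varepsilon_{nm}(\mathcal R_{\rm row})\ge c(\log N)^{-2}$. ∎
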